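# A Necessary and Sufficient Tail Condition for the Limit Laws of Simulation-Based Random Search

Claude

*Autonomous unpublished manuscript*

Simple random search estimates the maximum of an expectation by the largest of $m$ sample means, each formed from $n$ replications at a random point. For a smooth objective in $d$ dimensions with a nondegenerate maximum, Chia and Glynn found the limit law at the optimal allocation, assuming bounded moments of order $p>\max(3,d^2)$. We show that any $p>2$ with $p\ge 1+d/4$ suffices. If the noise distribution does not depend on the point, their law holds if and only if the variance is finite and the upper tail is $o(t^{-1-d/4})$. More generally, under regularity conditions on the noise near the optimum and a bounded moment of order above one, we give a necessary and sufficient tail condition for the limit law at every power-law allocation. Under these conditions we obtain a Gumbel law when too many points are sampled, and asymptotically exact confidence intervals that require no Hessian estimate.

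Categories and Subject Descriptors: G.3 [**Probability and Statistics**]

Additional Key Words and Phrases: Random search, simulation optimization, extreme values, heavy tails, confidence intervals

## 1. INTRODUCTION

Consider the problem of computing

$$\alpha^*=\sup_{\theta\in\Lambda}\alpha(\theta),\qquad \alpha(\theta)=EX(\theta),\tag{1}$$

where $\Lambda\subseteq\mathbb R^d$ and $X(\theta)$ can only be simulated. Given a budget of $c$ replications, simple random search draws $m$ points at random, averages $n=\lfloor c/m\rfloor$ replications at each, and reports the largest average $\hat\alpha(c)$.

The limit theory of this method is due to Chia and Glynn [2013]. For a smooth objective with a nondegenerate maximum, they showed that $m$ should be of order $n^{d/4}$. The error is then of order $c^{-2/(d+4)}$, and their main result (their Theorem 3.2) gives its limit distribution. It requires more than $\max(3,d^2)$ moments, which in twenty dimensions means more than 400. They treat other allocations under exponential moments, and when $m$ is too large their limit is a constant. They also point out that confidence intervals based on their law involve a Hessian determinant that is hard to estimate.

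This article determines when the Chia–Glynn law holds. The contributions are as follows.

(a) In their setting, bounded moments of any order $p>2$ with $p\ge1+d/4$ suffice, so that six moments are enough in twenty dimensions. When the noise distribution does not depend on $\theta$, the limit law, and even the rate alone, is equivalent to finite variance together with an upper tail that is $o(t^{-1-d/4})$. See Theorem 3.4.

(b) The noise may depend on $\theta$, provided it has a bounded moment of order above one and is regular near the optimum (Assumptions 2–4). For every power-law allocation we then give a tail condition that is necessary and sufficient for the Chia–Glynn formula to approximate the error distribution. The objective enters only through a power law for the measure of its near-optimal sets (Assumption 1). When $m$ is too large, the formula yields a Gumbel limit. See Theorem 3.1 and Corollary 3.2.

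(c) If the tail condition fails at the optimal allocation, capping each observation at $\sqrt n$ restores both the rate and the law. This needs only Assumptions 1–3, which involve no moment of order above two. See Theorem 3.5.

(d) Under the conditions in (b), we construct an asymptotically exact confidence interval for $\alpha^*$ from the sample means and variances alone. It needs the exponent in Assumption 1, which is $d/2$ in the smooth case, and it takes the same form in all regimes. See Theorem 3.6.

Without noise, the Weibull limit goes back to Archetti et al. [1977], de Haan [1981] and Dorea [1986], and de Haan used it to build confidence intervals. Devroye [1978] and Ensor and Glynn [1997] study consistency with noise, the latter also for stable noise. Zhou and Spall [2026] obtain rates and a Weibull limit for a sequential variant with sub-Gaussian noise. Morozov [2022] gives conditions, sharp over all couplings of signal and noise, under which a noisy maximum inherits the noiseless limit, and derives confidence intervals. That corresponds to the regime in which $m$ is too small. At the optimal allocation and above it, the noise changes the limit.

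Mikosch and Yslas [2020] prove Gumbel and Fréchet limits for maxima of identically distributed random walks, which corresponds to a constant objective. Endpoint estimation under exactly normal errors is studied by Brunel et al. [2018] and Leng et al. [2019]. Our proofs use the truncation method of Fuk and Nagaev [1971] and the classical principle that a large heavy-tailed sum is caused by one large summand.

Section 2 states the assumptions, recalls the theorem of Chia and Glynn, and collects estimates for sums. Section 3 contains the new results, and Section 4 concludes.

## 2. PROBLEM FORMULATION AND BASIC THEORY

Assume that each $X(\theta)$ is integrable and that $\alpha^*<\infty$. The points $\theta_1,\dots,\theta_m$ are iid with density $g$ on $\Lambda$. Given the points, the observations $X_j(\theta_i)$, $1\le j\le n$, are independent, and $X_j(\theta_i)$ has the law of $X(\theta_i)$. Put

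$$\alpha_n(\theta_i)=\frac1n\sum_{j=1}^nX_j(\theta_i),\qquad \hat\alpha(c)=\max_{i\le m}\alpha_n(\theta_i).$$

Limits are taken as $c\to\infty$ unless stated otherwise. A *power-law allocation* is one with

$$m\sim rc^q,\qquad r>0,\quad 0<q<1.\tag{2}$$

Then $m\sim r^{1+\gamma}n^\gamma$, where $\gamma=q/(1-q)$.

Define the gap $\Delta(\theta)=\alpha^*-\alpha(\theta)$, the noise $Z(\theta)=X(\theta)-\alpha(\theta)$, and $\sigma^2(\theta)=EZ(\theta)^2$. At the first sampled point, write $\Delta=\Delta(\theta_1)$, $Z_j=X_j(\theta_1)-\alpha(\theta_1)$, $Z=Z_1$ and $S_n=Z_1+\dots+Z_n$. Let $P_\theta$ denote probability given $\theta_1=\theta$. We call the noise *additive* if the law of $Z(\theta)$ does not depend on $\theta$.

Throughout, $N$ is an independent standard normal variable and $\bar\Phi(u)=P(N>u)$. The constant $C$ does not depend on $c$ and may change from line to line.

*Assumption* 1. There are $V,\nu>0$ such that $P(\Delta\le t)\sim Vt^\nu$ as $t\downarrow0$.

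*Assumption* 2. $\sup_{\theta\in\Lambda}E|Z(\theta)|^s<\infty$ for some $s\in(1,2]$.

*Assumption* 3. For some $t_0>0$, the family $\{Z(\theta)^2:\Delta(\theta)\le t_0\}$ is uniformly integrable. For some $\sigma>0$,
$$\omega(t):=\sup\{|\sigma(\theta)-\sigma|:\Delta(\theta)\le t\}\to0\quad\text{as }t\downarrow0.$$

The last assumption is needed only when $m/n^{\nu/2}$ is unbounded.

*Assumption* 4. $\sup\{E|Z(\theta)|^{2+\delta}:\Delta(\theta)\le t_0\}<\infty$ for some $\delta\in(0,1]$, and $\omega(t)\log(1/t)\to0$ as $t\downarrow 0$.

Assumption 1 gives $P(\Delta\le t)\le Ct^\nu$ for all $t>0$. Integrating by parts, we obtain, for $t,a>0$,

$$E\Delta^{-p}<\infty\ \ (0<p<\nu),\qquad E[\Delta^{-p};\Delta>t]\le Ct^{\nu-p}\ \ (p>\nu),\qquad Ee^{-a\Delta^2}\le Ca^{-\nu/2}.\tag{3}$$

By the *smooth case* we mean the following setting:

- $\Lambda$ is compact, and $g$ is positive and continuous on $\Lambda$.
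- $\alpha$ is continuous and has a unique maximizer $\theta^*$, which is an interior point.
- $\alpha$ is $C^2$ near $\theta^*$, and its Hessian $H$ at $\theta^*$ is negative definite.
- The law of $X(\theta)$ is weakly continuous at $\theta^*$, and $\sigma(\theta^*)>0$.

In this case $\{\Delta(\theta)\le t\}$ is asymptotically an ellipsoid. As in the proof of Theorem 3.1 of Chia and Glynn [2013], Assumption 1 holds with

$$\nu=\frac d2,\qquad V=\frac{(2\pi)^{d/2}g(\theta^*)}{\Gamma(d/2+1)\sqrt{|\det H|}}.\tag{4}$$

If also $\sup_\theta E|X(\theta)|^p<\infty$ for some $p>2$, then Assumptions 2 and 3 hold with $\sigma=\sigma(\theta^*)$. Assumption 4 then holds as soon as $\sigma(\cdot)$ is Hölder continuous at $\theta^*$.

We call (2) *balanced* if $\gamma=\nu/2$. In the smooth case this means $q=d/(d+4)$.

**THEOREM 2.1** (Chia and Glynn [2013, Theorem 3.2]). *In the smooth case, suppose that $\alpha$ is $C^3$ and the law of $X(\theta)$ is weakly continuous on all of $\Lambda$. Suppose also that $\sup_\theta E|X(\theta)|^p<\infty$ for some $p>\max(3,d^2)$. For a balanced allocation,*

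$$P\big(\sqrt n(\hat\alpha(c)-\alpha^*)\le x\big)\to\exp\big(-Vr^{1+\nu/2}E(\sigma N-x)_+^\nu\big),\qquad x\in\mathbb R.\tag{5}$$

We have rewritten their integral as an expectation. We have also used the normalization $\sqrt n$ from their proof. Their statement has $c^{2/(d+4)}$, which is asymptotic to $\sqrt{rn}$.

We next record estimates for a single sum. For the rest of this section, $Z,Z_1,Z_2,\dots$ are arbitrary iid variables with mean zero. For $y>0$ let $S_n^y=\sum_{j\le n}\min(Z_j,y)$. Then

$$0\le P(S_n>u)-P(S_n^y>u)\le nP(Z>y).\tag{6}$$

Parts (i) and (ii) of the next lemma are versions of the inequalities of Fuk and Nagaev [1971]. Part (iii) is a truncated form of the moderate deviation theorem; compare Michel [1976]. We include proofs because we need uniformity in the law of $Z$.

**LEMMA 2.2.**

*(i) If $E|Z|^s\le M$ with $1<s\le2$, then for $u>0$ and $k\ge1$,*
$$P(S_n^{u/k}>u)\le(ek^{s-1}nMu^{-s})^k.$$
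*In particular, $P(S_n>u)\le4nMu^{-s}$.*

*(ii) Suppose $\max(EZ^2,E|Z|^{2+\delta})\le M$ with $0<\delta\le1$. Let $B\ge1$ and $k\ge4B/\delta$. For $n\ge n_0(M,B,\delta)$ and all $u>0$,*
$$P(S_n^{u/k}>u)\le2e^{-u^2/(2nM)}+2n^{-B/2}.$$

*(iii) Suppose in addition that $\tau^2:=EZ^2\ge1/M$. Let $A\ge1$ and $y=\delta\sqrt{n\log n}/(8A\sqrt M)$. As $n\to\infty$,*
$$P(S_n^y>u\tau\sqrt n)/\bar\Phi(u)\to1,$$
*uniformly in $0\le u\le A\sqrt{\log n}$ and in the law of $Z$.*

PROOF. (i) Let $y=u/k$ and $W=\min(Z,y)$, so that $EW\le0$ and $|W|\le|Z|$. For $\xi>0$ and $z\le y$,
$$e^{\xi z}-1-\xi z\le(|z|/y)^s(e^{\xi y}-1).$$
For $|z|\le y$ this follows from the power series. For $z<-y$ it holds because the left side is at most $\xi|z|$. With $a=nMy^{-s}$, Chernoff's bound gives
$$P(S_n^y>u)\le\exp\big(a(e^{\xi y}-1)-k\xi y\big).$$
If $k>a$, the choice $e^{\xi y}=k/a$ bounds this by $(ea/k)^k$, as claimed. If $k\le a$, the claim is trivial. The last assertion follows from the case $k=1$, (6) and Markov's inequality.

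(ii) For real $z$ and $i=0,1,2$,

$$\Big|e^z-\sum_{j=0}^i\frac{z^j}{j!}\Big|\le|z|^{i+\delta}e^{z_+}.\tag{7}$$

Indeed, this is Taylor's theorem for $|z|\le1$. The left side is at most $e^z$ for $z>1$, and at most $|z|^i/i!$ for $z<-1$.

Take $W$ as in (i) and $\xi=\min\{u/(nM),\,B(\log n)/u\}$. Then $\xi^2\le B(\log n)/(nM)$ and $e^{\xi W}\le n^{\delta/4}$. By (7), for large $n$,
$$n\log Ee^{\xi W}\le \tfrac12nM\xi^2+M\xi^{2+\delta}n^{1+\delta/4}\le\tfrac12\xi u+\log2.$$
Chernoff's bound is therefore at most $2e^{-\xi u/2}$, which proves (ii).

(iii) Put $W=\min(Z,y)/\tau$, $\xi=u/\sqrt n$ and $\rho=n^{-\delta/4}$. Then
$$e^{\xi W}\le n^{\delta/8},\qquad EW=O(n^{-(1+\delta)/2}),\qquad EW^2=1+O(n^{-\delta/2}).$$
All constants here and below depend only on $A,M,\delta$. Applying (7) with $i=2,1,0$ gives
$$\varphi:=Ee^{\xi W}=1+\xi^2/2+O(\rho/n),\qquad EWe^{\xi W}=\xi+O(\rho/\sqrt n),\qquad EW^2e^{\xi W}=1+O(\rho).$$

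Let $Q$ be the law under which each summand is tilted by $e^{\xi W}/\varphi$. Under $Q$, the variable $T=S_n^y/(\tau\sqrt n)-u$ has mean $O(\rho)$ and variance $1+O(\rho)$, and $E_Q|W|^{2+\delta}=O(n^{\delta/8})$. The Berry–Esseen theorem bounds the Kolmogorov distance between a standardized iid sum and $N$ by $Cn^{-\delta/2}$ times the standardized absolute moment of order $2+\delta$ [Petrov 1995, Chapter 5]. Hence the law of $T$ under $Q$ is within Kolmogorov distance $O(\rho)$ of that of $N$.

The function $t\mapsto e^{-ut}1(t>0)$ has total variation at most 2. Therefore
$$P(S_n^y>u\tau\sqrt n)=\varphi^ne^{-u^2}E_Q[e^{-uT};T>0]=(1+O(\rho))\,e^{-u^2/2}\big(e^{u^2/2}\bar\Phi(u)+O(\rho)\big).$$
Since $e^{u^2/2}\bar\Phi(u)\ge1/(C(1+u))$, the relative error is $O(\rho\sqrt{\log n})$. □

## 3. LIMIT DISTRIBUTIONS FOR THE MAXIMUM

We describe an allocation by the quantities

$$\kappa=mn^{-\nu/2},\qquad \ell=\log(e+\kappa),\qquad h=m^{-1/\nu}+\sqrt{\ell/n},\qquad w=V\sigma^\nu\kappa.\tag{8}$$

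Here $w$ is roughly the expected number of points whose gap is less than one standard error, and $h$ will be the order of the error. We always have $nh^2\ge\ell\ge1$. If $\kappa$ is bounded, so is $mh^\nu$.

Suppose for a moment that the sample means were normal with variance $\sigma^2/n$ and that Assumption 1 were exact. The expected number of sample means above $\alpha^*+x$ would then be

$$J(x)=mV\,E\big(\sigma N/\sqrt n-x\big)_+^\nu=w\,\Psi(\sqrt n\,x/\sigma),\qquad \Psi(u)=E(N-u)_+^\nu.\tag{9}$$

This suggests the approximation

$$\sup_{x\in\mathbb R}\big|P(\hat\alpha(c)-\alpha^*\le x)-e^{-J(x)}\big|\to0.\tag{L}$$

For a balanced allocation, $\kappa\to r^{1+\nu/2}$, and (L) is equivalent to (5).

The function $\Psi(u)=(2\pi)^{-1/2}\int_0^\infty z^\nu e^{-(u+z)^2/2}dz$ is continuous and strictly decreasing. By dominated convergence,

$$\Psi(u)\sim|u|^\nu\ \ (u\to-\infty),\qquad \Psi(u)\sim\frac{\Gamma(\nu+1)}{\sqrt{2\pi}}\,u^{-\nu-1}e^{-u^2/2}\ \ (u\to\infty).\tag{10}$$

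For $\lambda>0$ let $x_\lambda$ solve $J(x_\lambda)=\lambda$. If $\kappa\to0$, then $x_\lambda\sim-(\lambda/(Vm))^{1/\nu}$. If $\kappa$ has a positive finite limit, then $\sqrt n\,x_\lambda$ converges. If $\kappa\to\infty$, then

$$x_\lambda\sim\sigma\sqrt{2\ell/n}\sim\sqrt2\,\sigma h.\tag{11}$$

Thus $x_\lambda=O(h)$ in all cases, and (L) implies $\hat\alpha(c)-\alpha^*=O_P(h)$.

Approximation (L) can fail if one observation lifts the sample mean of a poor point above those of the good points. This takes noise of order $n(\Delta+h)$, and there are $mn$ observations. We are led to the condition

$$mn\,P\big(Z>\varepsilon n(\Delta+h)\big)\to0\quad\text{for every }\varepsilon>0.\tag{T}$$

Our main theorem shows that, under the standing assumptions, nothing else can go wrong.

**THEOREM 3.1.** *Let $m,n\to\infty$ with $\log m=O(\log n)$. Suppose that Assumptions 1–3 hold, and that Assumption 4 holds if $\kappa$ is unbounded.*

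*(i) Condition (T) implies (L).*

*(ii) For a power-law allocation, (L) and (T) are each equivalent to*

$$\lim_{t\to\infty}t^{1+\gamma}P\big(Z>t\Delta+b(t)\big)=0,\qquad b(t)=\begin{cases}t^{1-\gamma/\nu},&\gamma\le\nu/2,\\ \sqrt{t\log t},&\gamma>\nu/2.\end{cases}\tag{12}$$

*If $\gamma\le\nu/2$, they are also equivalent to $(\hat\alpha(c)-\alpha^*)_+=O_P(h)$.*

PROOF. Let $M$ bound all the moments appearing in the assumptions in force, with $1/M\le\sigma^2/2$. Put
$$I(x)=mP\big(S_n>n(\Delta+x)\big).$$
We have $P(\hat\alpha(c)-\alpha^*\le x)=(1-I(x)/m)^m$, and $0\le e^{-a}-(1-a/m)^m\le1/m$ for $0\le a\le m$. Hence

$$\sup_x\big|P(\hat\alpha(c)-\alpha^*\le x)-e^{-I(x)}\big|\le1/m.\tag{13}$$

By monotonicity, (i) follows once we show that $I(x_\lambda)\to\lambda$ for each $\lambda>0$. Passing to subsequences, we may assume that either $\kappa$ is bounded or $\kappa\to\infty$. Steps 1–3 prove (i), and Steps 4–5 prove (ii).

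*Step 1: points with a large gap.* For $L\ge1$ let $R(L)=mP(S_n>n\Delta/2,\ \Delta>Lh)$. We claim that

$$\lim_{L\to\infty}\limsup_{c\to\infty}R(L)=0.\tag{14}$$

Choose $\bar\gamma$ with $m\le n^{\bar\gamma}$ for large $c$, and put $B=2\bar\gamma+2$. Fix $k>\max(1,\nu/2,\bar\gamma/(s-1))$, with $k\ge4B/\delta$ if $\kappa\to\infty$. By (6), applied given $\theta_1$, replacing $S_n$ by $S_n^{n\Delta/(2k)}$ changes $R(L)$ by at most
$$mnP\big(Z>n\Delta/(2k),\ \Delta>h\big)\le mnP\big(Z>n(\Delta+h)/(4k)\big).$$
This tends to zero by (T), so it suffices to treat the truncated sums.

By Lemma 2.2(i), the event $\{\Delta>t_0\}$ contributes $O(mn^{-(s-1)k})=o(1)$.

If $\kappa$ is bounded, Lemma 2.2(i) with exponent 2 and (3) show that $\{Lh<\Delta\le t_0\}$ contributes at most
$$Cmn^{-k}E[\Delta^{-2k};\Delta>Lh]\le C\,mh^\nu(nh^2)^{-k}L^{\nu-2k}\le CL^{\nu-2k},$$
where $C$ does not depend on $L$.

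If $\kappa\to\infty$, Lemma 2.2(ii) and (3) bound the same contribution by
$$2mE[e^{-n\Delta^2/(8M)};\Delta>Lh]+\frac2n\le2e^{-L^2\ell/(16M)}\,mEe^{-n\Delta^2/(16M)}+\frac2n\le C\kappa e^{-L^2\ell/(16M)}+\frac2n.$$
Since $\kappa\le e^\ell$ and $\ell\to\infty$, this tends to zero when $L^2>16M$. This proves (14).

*Step 2: the Gaussian count.* Write $x=x_\lambda$, and take $L>4\sigma$ so large that $|x|\le Lh/2$ for large $c$. Define
$$I_L=mP\big(S_n>n(\Delta+x),\ \Delta\le Lh\big),\qquad G_L=mP\big(\sigma N/\sqrt n>\Delta+x,\ \Delta\le Lh\big).$$
Then $0\le I(x)-I_L\le R(L)$. Since $Lh\to0$, conditioning on $N$ and using Assumption 1 gives
$$G_L=(1+o(1))\,mV\,E\min\{(\sigma N/\sqrt n-x)_+,\,Lh\}^\nu.$$
On the event $\sigma N/\sqrt n-x>Lh$, we have $N>L\sqrt\ell/(2\sigma)$ and $\sigma N/\sqrt n-x\le2\sigma N/\sqrt n$. Removing the cutoff $Lh$ therefore changes the last expression by at most
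$$C\kappa\,E[N^\nu;N>L\sqrt\ell/(2\sigma)]\le Ce^{\ell(1-L^2/(16\sigma^2))}\le Ce^{1-L^2/(16\sigma^2)}.$$
Because $J(x)=\lambda$, we conclude that $\lim_{L\to\infty}\limsup_{c\to\infty}|G_L-\lambda|=0$.

*Step 3: points with a small gap.* It remains to show that $I_L-G_L\to0$ for fixed $L$.

Suppose that $\kappa$ is bounded. Along any sequence of points whose gaps tend to zero, Assumption 3 gives Lindeberg's condition and $\sigma(\theta)\to\sigma$. Consequently
$$\sup_{\Delta(\theta)\le Lh}\ \sup_z\big|P_\theta(S_n>z\sqrt n)-\bar\Phi(z/\sigma)\big|\to0.$$
Since $mP(\Delta\le Lh)=O(1)$, the claim follows.

Suppose that $\kappa\to\infty$. For $\Delta(\theta)\le Lh$, put $z=\sqrt n(\Delta(\theta)+x)$. By (11), $0\le z\le C\sqrt{\log n}$ for large $c$. Also $Lh\le n^{-1/3}$ for large $c$, so Assumption 4 gives $(1+z^2)\omega(Lh)\to0$. By Lemma 2.2(iii), there is a fixed positive multiple $y$ of $\sqrt{n\log n}$ such that
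$$P_\theta(S_n^y>z\sqrt n)=(1+o(1))\bar\Phi(z/\sigma(\theta))=(1+o(1))\bar\Phi(z/\sigma),$$
uniformly over these $\theta$. By (6),
$$|I_L-G_L|\le o(G_L)+mnP(Z>y,\ \Delta\le Lh).$$
The first term vanishes because $G_L$ is bounded. On $\{\Delta\le Lh\}$ we have $n(\Delta+h)\le Cy$, so the second vanishes by (T). This proves (i).

*Step 4: a lower bound from one observation.* We claim that for large $n$ and all $x\ge4\sqrt{M/n}$,

$$I(x)\ge\tfrac12\,mn\,P\big(Z>2n(\Delta+x)\big).\tag{15}$$

Fix $\theta$, and put $u=n(\Delta(\theta)+x)$ and $\pi_\theta=P_\theta(Z>2u)$. Let $s'=2$ if $\Delta(\theta)\le t_0$, and $s'=s$ otherwise. For large $n$ we have $nMu^{-s'}\le1/16$, uniformly in $\theta$ and $x$. Markov's inequality gives $n\pi_\theta\le1/16$. Lemma 2.2(i), applied to $-Z$, gives $P_\theta(S_{n-1}<-u)\le1/4$.

Each of the events $\{Z_j>2u,\ S_n-Z_j\ge-u\}$ implies $S_n>u$. By Bonferroni's inequality,
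$$P_\theta(S_n>u)\ge\tfrac34n\pi_\theta-\tfrac12(n\pi_\theta)^2\ge\tfrac12n\pi_\theta.$$
Integrating over $\theta$ proves (15).

*Step 5: the equivalences.* Take a power-law allocation, and consider the statement

$$mnP\big(Z>Kn(\Delta+h)\big)\to0\quad\text{for some }K>0.\tag{16}$$

Let $\gamma>\nu/2$, and assume (L). For large fixed $K$, (11) gives $J(Kh)\to0$, so $I(Kh)\to0$ by (13). Then (15) yields (16).

Let $\gamma\le\nu/2$, and assume only that $(\hat\alpha(c)-\alpha^*)_+=O_P(h)$, which is implied by (L). By (13), $\lim_{K\to\infty}\limsup_{c\to\infty}I(Kh)=0$. For every $K$,
$$P\big(Z>4n(\Delta+h)\big)\le P(Z>\sqrt n,\ \Delta\le Kh)+P\big(Z>2n(\Delta+Kh)\big).$$
Here $mP(\Delta\le Kh)=O(1)$, and uniform integrability gives $nP_\theta(Z>\sqrt n)\to0$ uniformly for $\Delta(\theta)\le t_0$. Thus (15) gives, for large $K$,
$$\limsup mnP\big(Z>4n(\Delta+h)\big)\le2\limsup I(Kh).$$
Letting $K\to\infty$ again yields (16).

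Finally, $mn$ is of exact order $n^{1+\gamma}$, and $nh$ is of exact order $b(n)$. The function $b$ is regularly varying with positive index. Assume (16). Given $t$, choose $c=c(t)$ so that $n\sim\eta t$. If $\eta>0$ is fixed and small, then $Kn\le t$ and $Knh\le b(t)$ for large $t$, and (12) follows.

Now assume (12) and fix $\varepsilon>0$. For small fixed $\eta$, the value $t=\eta n$ satisfies $t\le\varepsilon n$ and $b(t)\le\varepsilon nh$ for large $c$. This gives (T), and (T) gives (L) by part (i). □

Formula (9) contains three limit laws.

**COROLLARY 3.2.** *Suppose that (L) holds.*

*(i) If $\kappa\to0$, then $P\big(m^{1/\nu}(\alpha^*-\hat\alpha(c))\ge x\big)\to e^{-Vx^\nu}$ for $x>0$.*

*(ii) If $\kappa\to\kappa_0\in(0,\infty)$, then $P\big(\sqrt n(\hat\alpha(c)-\alpha^*)\le x\big)\to\exp(-V\kappa_0E(\sigma N-x)_+^\nu)$.*

*(iii) If $\kappa\to\infty$ and $a=\sqrt{2\log w}$, then*
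$$P\left(a\Big(\frac{\sqrt n(\hat\alpha(c)-\alpha^*)}{\sigma}-a\Big)+(\nu+1)\log a-\log\frac{\Gamma(\nu+1)}{\sqrt{2\pi}}\le x\right)\to\exp(-e^{-x}).$$

PROOF. Part (ii) is immediate from (9), and (i) follows from the first relation in (10). For (iii), put
$$u=a+a^{-1}\Big(x-(\nu+1)\log a+\log\frac{\Gamma(\nu+1)}{\sqrt{2\pi}}\Big).$$
The second relation in (10) gives $w\Psi(u)\to e^{-x}$. □

The constant limit in Theorem 3.3(ii) of Chia and Glynn [2013] corresponds to the leading term $\sigma a/\sqrt n$ in (iii). Their result does not require the modulus of continuity in Assumption 4, which we use to resolve the fluctuations around that term. It does require exponential moments. The next result shows how many moments (T) needs.

**PROPOSITION 3.3.** *Suppose that Assumption 1 holds. For $\gamma>0$ put $p^*=\max(2,\ 1+\gamma,\ 2+2\gamma-\nu)$.*

*(i) If $\sup_\theta E|Z(\theta)|^p<\infty$ for some $p>p^*$, then (T) holds whenever $m\to\infty$ and $m=O(n^\gamma)$.*

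*(ii) If the noise is additive and $P(Z>t)\sim t^{-p}$ with $2<p<p^*$, then (12) fails.*

PROOF. Integration by parts gives $E(\Delta+t)^{-p}\le C(1+t^{\nu-p})\log(1/t)$ for $0<t\le1/2$. Since $h\ge n^{-1/2}$, Markov's inequality bounds the expression in (T) by
$$Cn^{1+\gamma-p}E(\Delta+n^{-1/2})^{-p}\le C\big(n^{1+\gamma-p}+n^{1+\gamma-(p+\nu)/2}\big)\log n\to0.$$

For (ii), if $p<1+\gamma$, restrict the probability in (12) to $\{\Delta\le1\}$. The expression in (12) is then at least of order $t^{1+\gamma-p}$. Otherwise $2<p<2+2\gamma-\nu$, so $\gamma>\nu/2$. Restricting to $\{\Delta\le t^{-1/2}\}$ gives a lower bound of order $t^{1+\gamma-\nu/2}(t\log t)^{-p/2}$. Both bounds diverge. □

We now return to the balanced allocation. There, (12) reads
$$t^{1+\nu/2}P(Z>t\Delta+\sqrt t)\to0.$$
This leads to the sharp form of Theorem 2.1.

**THEOREM 3.4.** *Let the allocation be balanced.*

*(i) In the smooth case, (5) holds if $\sup_\theta E|X(\theta)|^p<\infty$ for some $p$ with $p>2$ and $p\ge1+d/4$.*

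*(ii) Suppose that Assumption 1 holds and that the noise is additive and not identically zero. The following are equivalent:*

- *(a) $\sqrt n(\hat\alpha(c)-\alpha^*)=O_P(1)$;*
- *(b) $EZ^2<\infty$ and $P(Z>t)=o(t^{-1-\nu/2})$;*
- *(c) $\sigma^2=EZ^2$ is finite and (5) holds.*

PROOF. (i) Assumptions 1–3 hold, so by Theorem 3.1 it suffices to check (T) or (12). If $d\le4$, then $p^*=2$ and Proposition 3.3(i) applies. If $d\ge5$, then $p_0=1+d/4$ is less than $\nu=d/2$. By (3), $E(Z_+/\Delta)^{p_0}\le CE\Delta^{-p_0}<\infty$. Hence $t^{p_0}P(Z>t\Delta)\to0$, which gives (12).

(ii) Clearly (c) implies (a). Assume (b). Then Assumptions 2 and 3 hold, and $Z$ is independent of $\Delta$. If $\nu\le2$, then
$$t^{1+\nu/2}P(Z>t\Delta+\sqrt t)\le Ct^{1-\nu/2}E[Z^\nu;Z>\sqrt t]\le CE[Z^2;Z>\sqrt t]\to0.$$
If $\nu>2$, put $p_0=1+\nu/2<\nu$ and $f(z)=z^{p_0}P(Z>z)$. The function $f$ is bounded and vanishes at infinity. By (3) and dominated convergence,
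$$t^{p_0}P(Z>t\Delta)=E[\Delta^{-p_0}f(t\Delta)]\to0.$$
In both cases (12) holds, and (c) follows.

Now assume (a). We first show that $EZ^2<\infty$. Suppose not, and let $Z'$ be an independent copy of $Z$. The concentration inequality of Esseen [1968] states that, with an absolute constant $C$,
$$\sup_zP(z\le S_n\le z+u)\le\frac{Cu}{\sqrt{n\,E\min\{(Z-Z')^2,u^2\}}},\qquad u>0.$$
Since $E(Z-Z')^2=\infty$, the variable $Y=S_n/\sqrt n$ falls in any fixed bounded interval with probability tending to zero.

Let $F(t)=P(\Delta<t)$, so that $I(x/\sqrt n)=mEF((Y-x)/\sqrt n)$. By Assumption 1, there is $C_0$ with $F(2t)\le C_0F(t)$ for all $t>0$. Fix $x>0$. On $\{Y>3x\}$ we have $Y+x\le2(Y-x)$. Therefore
$$I(-x/\sqrt n)\le C_0I(x/\sqrt n)+mF(4x/\sqrt n)P(-x<Y\le3x)=C_0I(x/\sqrt n)+o(1).$$
However, (13) requires no moment assumption. Together with (a), it gives an $x$ with $\limsup I(x/\sqrt n)\le1$ and $\liminf I(-x/\sqrt n)\ge2C_0$. This is a contradiction.

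So $EZ^2<\infty$, and Theorem 3.1(ii) yields (12). For $t\ge4$,
$$P(Z>t\Delta+\sqrt t)\ge P(\Delta\le1/2)P(Z>t),$$
and (b) follows. □

Part (ii) shows that the threshold $\max(2,1+d/4)$ in part (i) cannot be lowered. In the smooth case with additive noise and $d\le4$, finite variance alone is necessary and sufficient. From $d=5$ on, the upper tail is further restricted, while the lower tail is not.

With heavier tails, changing the allocation does not recover the rate. Take additive noise with finite variance and $P(Z>t)\sim t^{-p}$, where $2<p<1+\nu/2$. Suppose that $m,n\to\infty$ and that $\hat\alpha(c)$ is consistent. Inequality (15) places no restriction on $m$, and with $x=1$ it forces $m=o(n^{p-1})$. Then $\kappa\to0$, and (T) holds because $E\Delta^{-p}<\infty$. By Corollary 3.2(i), the error is of exact order $m^{-1/\nu}$. This is of larger order than $c^{-(p-1)/(\nu p)}$, and so is polynomially larger than the balanced rate $c^{-1/(\nu+2)}$.

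The loss can be avoided by truncating the observations, a standard device in heavy-tailed bandit problems [Bubeck et al. 2013]. Put
$$\tilde\alpha(c)=\max_{i\le m}\frac1n\sum_{j=1}^n\min\{X_j(\theta_i),\sqrt n\}.$$

**THEOREM 3.5.** *Suppose that Assumptions 1–3 hold, that $m,n\to\infty$, and that $\kappa$ is bounded. Then (L) holds with $\tilde\alpha(c)$ in place of $\hat\alpha(c)$. In particular, $\tilde\alpha(c)$ satisfies (5) for a balanced allocation.*

PROOF. The capped average at $\theta_1$, minus $\alpha^*$, equals $S_n^y/n-\Delta$ with $y=\sqrt n-\alpha^*+\Delta$. For large $n$ we have $\sqrt n/2\le y\le2\sqrt n+\Delta$. We repeat Steps 1–3 of the proof of Theorem 3.1 with $S_n^y$ in place of $S_n$.

For bounded $\kappa$, condition (T) was used only to pass to $S_n^{n\Delta/(2k)}$ in Step 1. If $\Delta>Lh$ with $L\ge8k$ and $n\ge4k$, then
$$y\le n\Delta(2/L+1/n)\le n\Delta/(2k).$$
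Thus $S_n^y\le S_n^{n\Delta/(2k)}$, and (14) holds without (T). Step 2 is unchanged. The normal approximation in Step 3 carries over by (6), since $nP_\theta(Z>\sqrt n/2)\to0$ uniformly for $\Delta(\theta)\le t_0$. □

We turn last to confidence intervals. By (4) and (9), the Hessian enters the error distribution only through $V$. This constant can be estimated by counting nearly optimal sample means, as is usual for tail constants in extreme value statistics.

Assume that $\nu$ is known, so that $h$ is known. Let $\hat\sigma_i^2=n^{-1}\sum_j(X_j(\theta_i)-\alpha_n(\theta_i))^2$, and define
$$\mathcal K=\{i:\alpha_n(\theta_i)>\hat\alpha(c)-\sqrt h\},\qquad \hat V=\frac{|\mathcal K|}{mh^{\nu/2}},$$
$$\hat\sigma=\operatorname{median}\{\hat\sigma_i:i\in\mathcal K\},\qquad \hat w=\hat V\hat\sigma^\nu\kappa.$$
The quantities below may be defined arbitrarily on $\{\hat\sigma=0\}$. The proof shows that this event has vanishing probability.

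**THEOREM 3.6.** *Suppose that the hypotheses of Theorem 3.1 and condition (T) hold. Then*

$$\hat w\,\Psi\big(\sqrt n(\hat\alpha(c)-\alpha^*)/\hat\sigma\big)\Rightarrow\mathrm{Exp}(1).\tag{17}$$

*Consequently, for $0<\lambda_1<\lambda_2$, the interval*
$$\left[\hat\alpha(c)-\frac{\hat\sigma}{\sqrt n}\Psi^{-1}\Big(\frac{\lambda_1}{\hat w}\Big),\ \ \hat\alpha(c)-\frac{\hat\sigma}{\sqrt n}\Psi^{-1}\Big(\frac{\lambda_2}{\hat w}\Big)\right]$$
*contains $\alpha^*$ with probability tending to $e^{-\lambda_1}-e^{-\lambda_2}$.*

PROOF. We may again assume that $\kappa$ is bounded or tends to infinity. Put $t=\sqrt h$. Then $t\to0$, $h/t\to0$, $nt^2\to\infty$ and $mt^\nu\to\infty$. By (L), $\hat\alpha(c)-\alpha^*=o_P(t)$.

We first treat $\hat V$. Consider the indices with $\Delta(\theta_i)>4t$ and $\alpha_n(\theta_i)>\alpha^*-2t$. For each fixed $L$, their expected number is eventually at most $R(L)$, so it tends to zero by (14). In particular, with probability tending to one, every $i\in\mathcal K$ has $\Delta(\theta_i)\le4t$.

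By Chebyshev's inequality, $S_n/(nt)\to0$ in $P_\theta$-probability, uniformly for $\Delta(\theta)\le4t$. With Assumption 1, these two facts give $I(-zt)\sim mV(zt)^\nu$ for each $z\in(0,2]$. The number $D(z)$ of sample means above $\alpha^*-zt$ is binomial with mean $I(-zt)\to\infty$. Hence $D(z)/(mt^\nu)\to Vz^\nu$ in probability. For each $\eta\in(0,1)$,
$$D(1-\eta)\le|\mathcal K|\le D(1+\eta)$$
with probability tending to one. Thus $\hat V\to V$ in probability.

Next we show that, for each $\eta>0$,

$$\sup_{\Delta(\theta)\le4t}P_\theta\big(\ell\,|\hat\sigma_1-\sigma|>\eta\big)\to0.\tag{18}$$

Write $\hat\sigma_1^2=n^{-1}\sum_jZ_j^2-(S_n/n)^2$. The last term is $O_P(1/n)$, uniformly over these $\theta$. If $\kappa$ is bounded, so is $\ell$, and (18) follows from Assumption 3 and the uniform weak law for uniformly integrable families. If $\kappa\to\infty$, apply Lemma 2.2(i) to $\pm(Z^2-\sigma^2(\theta))$ with exponent $1+\delta/2$. This gives
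$$P_\theta\Big(\ell\,\Big|n^{-1}\sum_jZ_j^2-\sigma^2(\theta)\Big|>\eta\Big)=O(\ell^{1+\delta/2}n^{-\delta/2})\to0.$$
In this case $4t\le n^{-1/5}$ for large $c$, so $\ell\,\omega(4t)\to0$ by Assumption 4. This proves (18).

By (18), the expected number of indices with $\Delta(\theta_i)\le4t$ and $\ell|\hat\sigma_i-\sigma|>\eta$ is $o(mt^\nu)$. With probability tending to one, such indices make up less than half of $\mathcal K$. Hence $\ell(\hat\sigma-\sigma)\to0$ in probability.

Finally, put $U=\sqrt n(\hat\alpha(c)-\alpha^*)/\sigma$. By (L),
$$P(w\Psi(U)\ge\lambda)=P(\hat\alpha(c)-\alpha^*\le x_\lambda)\to e^{-\lambda}.$$
The asymptotics of $x_\lambda$ also give $U_+^2=O_P(\ell)$. By (10) and continuity, $\Psi((1+\eta)u)/\Psi(u)\to1$ whenever $\eta(1+u_+^2)\to0$. Therefore $\Psi(U\sigma/\hat\sigma)/\Psi(U)\to1$ in probability. Since $\hat w/w\to1$ in probability as well, (17) follows. Inverting the decreasing function $\Psi$ gives the interval. □

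For a balanced allocation, $\hat w$ converges in probability to a positive constant. The interval then has length $O_P(n^{-1/2})$, which is $O_P(c^{-2/(d+4)})$ in the smooth case. In particular, the interval is valid under the hypotheses of Theorem 3.4(i), and hence under those of Theorem 2.1.

## 4. CONCLUSION

For power-law allocations and under the standing assumptions, the Chia–Glynn approximation holds exactly when no single observation is likely to be large enough to decide the search. At the optimal allocation for a smooth objective, this reduces the moment threshold from $\max(3,d^2)$ to $\max(2,1+d/4)$, which cannot be lowered. The same formula covers the Weibull, balanced and Gumbel regimes. Its two unknown constants can be estimated from the output of the search, with no further simulation.

We have not treated infinite variance near the optimum beyond showing that, for additive noise, it rules out the rate $n^{-1/2}$ at the balanced allocation. Nor have we treated allocations in which $m$ grows faster than every power of $n$. The confidence interval is asymptotic and requires $\nu$ to be known.
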